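# SHARP BOUNDS FOR REGRESSION SELECTION WITH CURRENT STATUS DATA UNDER THE ADDITIVE HAZARDS MODEL TRUNCATED AT ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection under the additive hazards model is usually studied at the root-$n$ scale. Zhang and Wang [1] gave root-$n$ oracle properties for an adaptive Lasso with current status data. They tested it with normal covariates, for which the additive hazard can be negative. We determine how far their rate can be improved in such designs when the cumulative hazard is truncated at zero. We assume a fixed number of time-independent covariates, one coefficient known to be positive, bounded parameters and monitoring times, and a positive smooth design density with Gaussian tails. The coefficient ratios, which determine the true submodel, then have minimax rate $(n\log n)^{-1/2}$. For an explicit matrix $J$, the optimal asymptotic covariance is $3J^{-1}$ over baselines with increasing failure rate average, $\frac52J^{-1}$ over baselines with increasing failure rate, and, under independent monitoring, $2J^{-1}$ over constant baseline hazards. One estimator attains all these bounds without knowing the class. An adaptive Lasso built on it consistently selects coefficients of size $n^{-1/2}$.

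**Keywords:** Additive hazards model; current status data; adaptive Lasso; minimax lower bound

**2010 MR Subject Classification:** 62N02; 62G20; 62C20

## 1 Introduction

Current status data arise when each subject is examined once, so that we learn only whether failure has already occurred. Tumorigenicity experiments are a standard example. A basic task with such data is to decide which covariates affect the risk, and it is natural to ask how small an effect can be found.

The adaptive Lasso of Zou [2] is a common tool for this task, and Zhang and Lu [3] carried it over to the Cox model. For current status data under the additive hazards model

$$\lambda(t\mid Z)=\lambda_0(t)+\beta'Z, \tag{1.1}$$

Lin, Oakes and Ying [4] constructed a partial likelihood. Ghosh [5] and Martinussen and Scheike [6] studied the information bound and efficient estimation. Zhang and Wang [1] added an adaptive Lasso penalty to the partial likelihood and gave consistency and oracle properties. All of these results have the root-$n$ rate, which cannot be improved when the information is finite.

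The simulation design of [1] points to a different situation. Its covariates are normal, with $\operatorname{Var}(\beta'Z)\approx6$ and $\lambda_0=0.5$ or $1$. Hence (1.1) is negative for about 42% or 34% of the subjects. That paper does not say how these subjects were treated. We keep the covariate law and use the usual inversion rule, under which a subject fails when the integral of (1.1) first reaches a standard exponential variable. This gives (1.1) whenever (1.1) is nonnegative. Subjects whose cumulative hazard is just above zero then make the Fisher information diverge logarithmically.

We solve the resulting efficiency problem for the ratios $\theta$ of the other coefficients to one positive coefficient. Under the conditions of Section 2, for a baseline class of smoothness order $s$, the best covariance is asymptotically

$$\Big(2+\frac1s\Big)\frac{J^{-1}}{n\log n}.$$

Every smooth parametric family of baselines admits the factor $2$. So no parametric submodel is least favourable, and the size of the nuisance class enters the leading constant. We also find the exact error probability for deciding whether a given coefficient is zero or of order $(n\log n)^{-1/2}$. For normal covariates and independent monitoring, the estimator of [1] discards coefficients of size $n^{-1/2}$, whereas ours selects them.

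The closest earlier work known to us is the following. The rate $\sqrt{n\log n}$ is classical for parametric densities that vanish linearly at an endpoint (Woodroofe [7]; Ibragimov and Has'minskii [8]). Chen, Martin and Wooldridge [9] obtained root-$n$ normality of least squares in a parametric binary model with a truncated linear link. Ritov and Bickel [10] showed that semiparametric information bounds need not be attainable. In our problem the parametric rate is attainable, and we compute exactly how much is lost in the constant.

Section 2 sets out the model, and Section 3 proves the lower bound. Section 4 constructs the matching estimator and its adaptive Lasso. Section 5 returns to the normal design, and Section 6 discusses the scope of the results.

## 2 Notations and Models

### 2.1 The Truncated Model

We observe $n$ independent copies of $(C,\delta,Z)$. Here $\delta=I(T\ge C)$, and $T$ and $C$ are independent given $Z$. Write $Y=1-\delta$ and $Z=(X_0,X')'$, where $X\in\mathbb R^d$ and $d\ge1$ is fixed. The letter $K$ denotes positive constants that may change from line to line.

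Put $\Lambda(t)=\int_0^t\lambda_0$ and $a(t)=\Lambda(t)/t$, and assume that $a$ is nondecreasing. Let $T$ be the first time at which $\Lambda(t)+t\beta'Z$ reaches an independent standard exponential variable. The running maximum of this function is $t(a(t)+\beta'Z)_+$. Therefore

$$P(Y=1\mid C,Z)=F(C,h),\qquad F(c,h)=1-e^{-ch_+},\qquad h=a(C)+\beta'Z. \tag{2.1}$$

We call $h$ the index. The following condition is assumed throughout.

**(D)** The pair $(C,Z)$ has a fixed, unknown density $f$ on $[0,\tau]\times\mathbb R^{1+d}$. It is positive and continuously differentiable, and $f+|\nabla f|\le Ke^{-|z|^2/K}$.

Condition (D) holds for nondegenerate normal covariates with independent uniform monitoring times. It also holds for normal covariates with monitoring hazard $\lambda_ce^{\gamma'Z}$, conditionally on $C\le\tau$.

### 2.2 Baseline Classes and Boundary Information

Fix $B>1$ and write $\beta=b(1,\theta')'$, where $1/B\le b\le B$ and $|\theta|\le B$. Thus $X_0$ is known to raise the hazard, as a dose would, and selection means finding the support of $\theta$. We use the following convex classes of functions $\Lambda$ on $[0,\tau]$.

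- $\mathcal L_1$: $a$ is nondecreasing with values in $[0,B]$ (increasing failure rate average).
- $\mathcal L_2$: $\lambda_0$ is nondecreasing with values in $[0,B]$ (increasing failure rate).
- $\mathcal L_s$, for an integer $s\ge3$: $\Lambda\in\mathcal L_2\cap C^s$ and $|\Lambda^{(s)}|\le B$.
- $\mathcal L_\infty$: $\lambda_0$ is a constant in $[0,B]$.

Let $\Theta_s$ be the set of $\omega=(\beta,\Lambda)$ with $\Lambda\in\mathcal L_s$. Each $\Theta_s$ lies in $\Theta_1$. Put $\|\omega\|_r=|\beta|+\|\Lambda\|_{L^r[0,\tau]}$ and

$$\rho_s=\frac{s}{2s+1},\qquad \rho_\infty=\frac12,\qquad \eta=(n\log n)^{-1/2}.$$

For any $\omega\in\Theta_1$, the density of $(C,X,h)$ at $(c,x,y)$ is

$$b^{-1}f\big(c,\ (y-a(c))/b-\theta'x,\ x\big). \tag{2.2}$$

By (D), this density and its derivative in $y$ are bounded by $Ke^{-|x|^2/K}$. The density is bounded below when $(x,y)$ is bounded.

Let $g_\theta(c,u)$ be the density of $(C,X_0+\theta'X)$. Let $m_\theta(c,u)$ and $V_\theta(c,u)$ be the conditional mean and covariance of $X$ given this pair. On compact sets these functions are Lipschitz in $(\theta,c,u)$, and $g_\theta$ and the eigenvalues of $V_\theta$ are bounded below. Define the boundary information

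$$J(\omega)=b\int_0^\tau c\,(g_\theta V_\theta)\big(c,-a(c)/b\big)\,dc. \tag{2.3}$$

On $\Theta_1$ it is Lipschitz for $\|\cdot\|_1$, with eigenvalues bounded away from zero and infinity.

## 3 A Lower Bound for All Procedures

The bound below holds even if $f$ is known, and even if a set $A$ containing the support of $\theta$ is known.

**Theorem 3.1** Assume (2.1) and (D). Let $s\in\{1,2,\dots,\infty\}$, and if $s=\infty$ assume also that $C$ and $Z$ are independent. Let $\omega_0\in\Theta_s$ have $|\theta_0|<B$, and let $A$ contain the support of $\theta_0$. Let $\mathcal N$ consist of the $\omega\in\Theta_s$ with $\theta_{A^c}=0$ in a fixed $\|\cdot\|_1$-ball about $\omega_0$. Put $\Sigma_s=\{\rho_sJ(\omega_0)_{AA}\}^{-1}$.

(1) (Estimation) Let $0\ne q\in\mathbb R^A$, and let $\ell\ge0$ be bounded, continuous and nondecreasing. For all estimators $T_n$,

$$\liminf_n\sup_{\omega\in\mathcal N}E_\omega\,\ell\big(\sqrt{n\log n}\,|T_n-q'\theta_A|\big)\ge E\,\ell\big(|N(0,q'\Sigma_sq)|\big).$$

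(2) (Selection) Let $j\in A$, $\theta_{0j}=0$ and $t>0$. For all selected sets $\hat A_n$,

$$\liminf_n\Big\{\sup_{\mathcal N,\ \theta_j=0}P_\omega(j\in\hat A_n)+\sup_{\mathcal N,\ \theta_j=t\eta}P_\omega(j\notin\hat A_n)\Big\}\ge2\Phi\Big(-\frac{t}{2\sqrt{(\Sigma_s)_{jj}}}\Big).$$

**Proof** We perturb the baseline at random by an amount $\epsilon$ too small to be learned. Subjects with index of order $\epsilon$ then carry negligible information, and the others carry information proportional to $\log(1/\epsilon)$.

*Step 1: the prior.* Let $\Lambda^*(t)=Bt/2+Bt^2/(8\tau)$ if $s<\infty$, and $\Lambda^*(t)=Bt/2$ if $s=\infty$. By continuity of $J$, we may replace $\Lambda_0$ by $(1-\zeta)\Lambda_0+\zeta\Lambda^*$ and let $\zeta\downarrow0$ at the end. By convexity, we then stay in $\mathcal L_s$ when we add to $a_0$ any function of sufficiently small $C^s$ norm, or any small constant if $s=\infty$.

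Write $J=J(\omega_0)$. For part (2), let $q$ be the $j$-th unit vector. Define $v_A=J_{AA}^{-1}q/(q'J_{AA}^{-1}q)$ and $v_{A^c}=0$. Then $q'v_A=1$ and $\rho_sv'Jv=1/(q'\Sigma_sq)$. For a polynomial $\mu$, put

$$J_\mu=v'Jv+b_0\int_0^\tau c\,g_{\theta_0}\,\{v'm_{\theta_0}-\mu(c)\}^2\,dc,$$

where $g_{\theta_0}$ and $m_{\theta_0}$ are evaluated at $(c,-a_0(c)/b_0)$. We can choose $\mu$ to make $J_\mu$ arbitrarily close to $v'Jv$. If $s=\infty$, independence makes $v'm_{\theta_0}$ constant, and we take $\mu$ to be this constant.

If $s<\infty$, divide $[0,\tau]$ into $M=\lceil n^{1/(2s+1)}\rceil$ equal intervals and put $\epsilon=n^{-\rho_s}/\log n$. Let $\phi(c)=\{x(1-x)\}^{s+1}$, where $x$ is the fractional part of $Mc/\tau$. Let $u(c)$ be constant on each interval, with independent uniform values in $[0,1]$. If $s=\infty$, put $\phi=u=0$ and $\epsilon=n^{-1/2}\log n$. Consider

$$b=b_0,\qquad\theta=\theta_0+t\eta v,\qquad a=a_0+\epsilon u\phi-t\eta b_0\mu.$$

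For fixed $t$ and large $n$ these parameters lie in $\mathcal N$, since $\epsilon M^s\to0$ when $s<\infty$. Their index is $H+\epsilon u\phi(C)+t\eta W$, where

$$H=a_0(C)+\beta_0'Z,\qquad W=b_0\{v'X-\mu(C)\}.$$

Replace $W$ by $WI(|W|\le\log n)$. By (D), this changes the law of the sample by $o(1)$ in total variation. Now $|t\eta W|=o(\epsilon)$ uniformly.

Call a subject *near* if $|H|\le2\epsilon$ and *far* if $H>2\epsilon$. The remaining subjects have $Y=0$. Let $Q_{r,t}$ be the law of the sample, with $u$ integrated out, when $t$ is replaced by $r$ for the near subjects. Here $r$ lies between $0$ and $t$.

The score of a subject with respect to its index is $\xi=I(h>0)\,C(Y-F)/F$. Conditionally on $(u,C,Z)$ it has mean zero, and for $h>0$,

$$|\xi|\le\tau+Y/h,\qquad E|\xi|\le2\tau,\qquad E\xi^2=\frac{C^2}{e^{Ch}-1}\in\Big[\frac Ch-\frac{C^2}2,\ \frac Ch\Big]. \tag{3.1}$$

*Step 2: the near subjects.* We claim that

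$$\|Q_{t,t}-Q_{0,t}\|_{TV}\to0. \tag{3.2}$$

First let $s=\infty$ and put $x=t\eta W$. For a near subject, the squared Hellinger distance between the two Bernoulli laws is at most

$$K\{(H+x)_+^{1/2}-H_+^{1/2}\}^2\le K\min(|x|,x^2/|H|).$$

Its integral over $|H|\le2\epsilon$ is at most $Kx^2\{1+\log(2\epsilon/|x|)\}$. By (2.2), the squared distance for the whole sample is $O(n\eta^2\log\log n)=o(1)$.

Now let $s<\infty$. Condition on the intervals in which the $C_i$ fall, so that different intervals give independent data. With probability tending to one, every interval contains at most $Kn/M$ subjects. Fix an interval with $k\le Kn/M$ subjects. Then $k\epsilon^2\log n\le1$ for large $n$, and the density of $(C,X,H)$ in this interval is at most $KMe^{-|x|^2/K}$.

The score for $r$ in the mixture is the posterior mean of $\eta\sum_{\rm near}W_i\xi_i$. For a subject with $Y_i=1$, let $R_i$ be the posterior mean of $1/h_i$. By (3.1), the Fisher information for $r$ in this interval is at most

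$$2\eta^2E\Big(\tau\sum_{\rm near}|W_i|\Big)^2+2\eta^2E\Big(\sum_{\rm near}|W_i|Y_iR_i\Big)^2. \tag{3.3}$$

The first expectation is at most $K(k\epsilon+k^2\epsilon^2)\le Kk$. Let $N$ be the number of near failures among subjects $2,\dots,k$. By the Cauchy–Schwarz inequality and symmetry, the second expectation is at most

$$kE\big[(1+N)\,W_1^2Y_1R_1^2\,I(|H_1|\le2\epsilon)\big]. \tag{3.4}$$

Let $\pi$ be the posterior density of this interval's value of $u$, given subjects $2,\dots,k$. Put $\Pi=\sup\pi\ge1$. For a near subject, $Ch_+/2\le F\le Ch_+$. Given subjects $2,\dots,k$ and $(C_1,Z_1)$, Bayes' formula shows that $Y_1R_1^2$ has mean

$$\frac{\big(\int_{h_1>0}Fh_1^{-1}\pi\,du\big)^2}{\int F\pi\,du}\le2\tau\,\frac{\big(\int_{h_1>0}\pi\,du\big)^2}{\int(h_1)_+\pi\,du},$$

with $0/0=0$. Write $h_1=y+\sigma u$, where $\sigma=\epsilon\phi(C_1)$ and $y=H_1+r\eta W_1\le3\epsilon$. The last ratio vanishes for $y\le-\sigma$ and is at most $1/y$ for $y>0$. It is also at most $2\Pi/\sigma$. Indeed, if a variable has density at most $\Pi/\sigma$ and is positive with probability $p$, then its positive part has mean at least $p^2\sigma/(2\Pi)$.

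The integral of the ratio over $y\le3\epsilon$ is therefore at most $4\Pi+\log\{3/\phi(C_1)\}$. The average of $\log(3/\phi)$ over the interval is a finite constant, and $W_1$ depends only on $(C_1,X_1)$. Hence (3.4) is at most $KkE[(1+N)\Pi]$.

It remains to bound this expectation. The density $\pi$ is Lipschitz, and $\pi'=S\pi$ almost everywhere, where $S=\epsilon\sum_{i\ge2}\phi(C_i)\xi_i$. Since $\Pi\le1+\int_0^1|\pi'|$,

$$E[(1+N)\Pi]\le E[(1+N)(1+|S|)].$$

Given $u$, the subjects are independent, and each is a near failure with probability at most $K\epsilon^2$. Thus $E(1+N)^2\le K$. Split $S$ into its far and near parts. Far subjects have $h\ge H/2$, so (3.1) gives

$$ES_{\rm far}^2\le Kk\epsilon^2\log n\le K.$$

For the $i$-th near term, bound $1+N$ by $2$ plus the number of near failures other than $i$. Independence given $u$ and (3.1) then yield

$$E[(1+N)|S_{\rm near}|]\le Kk\epsilon^2\le K.$$

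Together with the Cauchy–Schwarz inequality, these bounds give $E[(1+N)\Pi]\le K$. So (3.3) is at most $Kk\eta^2$, uniformly in $r$.

The mixture probabilities $p_r$ are Lipschitz in $r$. Differentiating $(p_r+\varsigma)^{1/2}$ and letting $\varsigma\downarrow0$ bounds the squared Hellinger distance between $r=0$ and $r=t$ by $t^2/4$ times the largest Fisher information. Summing over the intervals gives $Kn\eta^2=K/\log n$. This proves (3.2).

*Step 3: the far subjects.* Reveal $u$ in the experiment $(Q_{0,t})_{t\in\mathbb R}$, which can only help. The likelihood ratio of $t$ to $0$ is $\prod_i(1+x_i)$, where

$$x_i=I(H_i>2\epsilon)\,(1-e^{-t\eta C_iW_i})\,\xi_i/C_i.$$

Given $u$, under $t=0$, the $x_i$ are independent and centred. They satisfy $|x_i|\le K\eta\epsilon^{-1}\log n\to0$. For far subjects $|1/h-1/H|\le\epsilon/H^2$. Hence (3.1) and (2.2) give, uniformly in $u$,

$$E[W^2\xi^2;\,H>2\epsilon]=E[CW^2/H;\,H>2\epsilon]+O(1)=J_\mu\log(1/\epsilon)+O(1).$$

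It follows that $\sum x_i^2\to t^2\rho_sJ_\mu$ in probability. By Lindeberg's theorem, $G_n=\eta\sum_{\rm far}W_i\xi_i$ converges in distribution to $N(0,\rho_sJ_\mu)$. Also $\sum x_i-tG_n$ is centred with variance $o(1)$. The log likelihood ratio is therefore

$$tG_n-\tfrac12t^2\rho_sJ_\mu+o_p(1).$$

Under such an expansion, the Hájek–Le Cam theorem [11, Theorem 3.11.5] states that all statistics $S_n$ satisfy

$$\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}E_t\,\ell(|S_n-t|)\ge E\,\ell\big(|N(0,(\rho_sJ_\mu)^{-1})|\big).$$

By the Neyman–Pearson lemma, the least sum of error probabilities for testing $0$ against $t>0$ tends to $2\Phi(-t\sqrt{\rho_sJ_\mu}/2)$.

By (3.2), both lower bounds hold for $Q_{t,t}$. Up to $o(1)$, risks under $Q_{t,t}$ are averages of risks at points of $\mathcal N$ with $q'\theta_A=q'\theta_{0A}+t\eta$. Letting $J_\mu\to v'Jv$ and then $\zeta\downarrow0$ completes the proof. ∎

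## 4 Adaptive Lasso Estimation Procedure

We weight each subject by the reciprocal of its estimated index, down to a level $\hat\epsilon$ at which that index becomes unreliable. This level can be estimated, because failures among subjects with a negative estimated index reveal the error in the baseline. The other devices are standard: complexity-penalized least squares (Barron [12]) and one-step estimation with sample splitting (Schick [13]).

Split the sample into three parts of size $n_0=\lfloor n/(4\sqrt{\log n})\rfloor$ and a fourth part containing the rest. Let $\mathbb P_1,\dots,\mathbb P_4$ denote the averages over these parts. Write $F_\omega$ for the probability in (2.1) and $x^{\otimes2}=xx'$. A regressogram takes averages over cells, here with $\lceil n^{1/5}\rceil$ equal bins on each axis. Empty averages and inverses of singular matrices are set to zero.

**Stage 1.** For $k\ge1$, let $\Gamma_{s,k}\subset\Theta_s$ be a smallest $2^{-k}$-net for $\|\cdot\|_2$. Give its points the penalty $\operatorname{pen}=\log|\Gamma_{s,k}|+k+s$, omitting the last term if $s=\infty$. Then $\sum e^{-\operatorname{pen}}\le1$ over all the nets. Let $\bar\omega=(\bar\beta,\bar\Lambda)$ minimize

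$$n_0\mathbb P_1(Y-F_\gamma)^2+8\operatorname{pen}(\gamma)$$

over all their points $\gamma$. Put $\bar a(c)=\bar\Lambda(c)/c$.

**Stage 2.** Let $\mathcal R=\{B\le x_0\le B+1,\ |x|\le1\}$, a set on which every index is nonnegative. Write $I_{\mathcal R}=I(Z\in\mathcal R)$. Let $\bar\mu$ be the regressogram, from the first part, for $\mu_{\mathcal R}(c)=E(Z\mid C=c,Z\in\mathcal R)$. Let $\check\beta=\check b(1,\check\theta')'$ be the admissible coefficient vector nearest to

$$\bar\beta-\big\{\mathbb P_2I_{\mathcal R}C(Z-\bar\mu(C))^{\otimes2}\big\}^{-1}\,\mathbb P_2I_{\mathcal R}(Z-\bar\mu(C))\big(\delta e^{\bar\Lambda(C)+C\bar\beta'Z}-1\big).$$

**Stage 3.** Put $\check U=X_0+\check\theta'X$, $\check h=\bar a(C)+\check b\check U$ and $\check F=F(C,\check h)$. From the third part, form the regressogram $\check m$ of $X$ on $(C,\check U)$ over $[0,\tau]\times[-B^2,B]$. This rectangle covers the event $0\le\check h\le1$. Define

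$$\hat\epsilon=\big\{\mathbb P_3\,CYI(\check h\le0)\big\}^{1/2}+|\mathbb P_3(Y-\check F)|+n^{-1/2}\log n,\qquad L=\log(1/\hat\epsilon).$$

**Stage 4.** With $w=I(\hat\epsilon\le\check h\le1)/\check h$ and $\check X=X-\check m(C,\check U)$, put

$$\hat\Omega=\check b^2\,\mathbb P_4\,wC\check X^{\otimes2},\qquad\hat\theta=\check\theta+\check b\,\hat\Omega^{-1}\,\mathbb P_4\,w\check X(Y-\check F).$$

The construction uses neither $s$ nor $f$. In this section, limits are taken along an arbitrary sequence of true values $\omega=\omega_n\in\Theta_s$. The results therefore hold uniformly over $\Theta_s$.

**Lemma 4.1** Assume (2.1) and (D), and put $r_n=n^{-\rho_s}\log n$. Then $|\check\beta-\beta|=O_p(n_0^{-1/2})$ and $\hat\epsilon=O_p(r_n)$. With probability tending to one,

$$\|\bar\Lambda-\Lambda\|_1+|\check\beta-\beta|\le K\hat\epsilon. \tag{4.1}$$

Moreover, $\bar\mu-\mu_{\mathcal R}$ and $\check m-m_{\check\theta}$ are uniformly $O_p(n^{-1/5})$.

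**Proof** Both regressograms estimate Lipschitz functions from conditionally sub-Gaussian responses. With probability tending to one, each cell contains at least $n_0n^{-2/5}/K$ observations. The bias is $O(n^{-1/5})$, and a union bound shows that the random error is smaller. This proves the last assertion.

For $r=1,2$ and $\gamma,\omega\in\Theta_1$,

$$K^{-1}\|\gamma-\omega\|_r\le\|F_\gamma-F_\omega\|_{L^r(f)}\le K\|\gamma-\omega\|_r. \tag{4.2}$$

The upper bound holds because $x\mapsto1-e^{-x_+}$ is Lipschitz. For the lower bound, restrict the integral to $\mathcal R$. There $f$ is bounded below, and the cumulative hazards are bounded and untruncated. For each $c$, use the equivalence of norms on affine functions of $z$.

Bounded monotone functions, bounded convex Lipschitz functions and $C^s$ balls have $L^2$ entropy of order $\varepsilon^{-1}$, $\varepsilon^{-1/2}$ and $\varepsilon^{-1/s}$, respectively [11, Section 2.7]. Hence $\log|\Gamma_{s,k}|\le K(2^{k/s}+k)$.

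Put $D_\gamma=(Y-F_\gamma)^2-(Y-F_\omega)^2$ and $d_\gamma=\|F_\gamma-F_\omega\|_{L^2(f)}$. Then $|D_\gamma|\le1$, $ED_\gamma=d_\gamma^2$ and $ED_\gamma^2\le4d_\gamma^2$. So $Ee^{-D_\gamma/8}\le e^{-d_\gamma^2/16}$, and

$$E\sum_\gamma\exp\{n_0d_\gamma^2/16-n_0\mathbb P_1D_\gamma/8-\operatorname{pen}(\gamma)\}\le1.$$

By Markov's inequality and the definition of $\bar\omega$, every nonrandom net point $\gamma$ satisfies

$$n_0d_{\bar\omega}^2/16\le n_0\mathbb P_1D_\gamma/8+\operatorname{pen}(\gamma)+O_p(1)=O_p\{n_0d_\gamma^2+\operatorname{pen}(\gamma)\}.$$

Taking the point of $\Gamma_{s,k}$ nearest to $\omega$, with $2^{-k}\asymp n_0^{-\rho_s}$, gives $\|\bar\omega-\omega\|_2=O_p(r_n)$.

From now on, expectations are conditional on the parts already used. In Stage 2, the matrix equals $G+O_p(n^{-1/5})$, where $G=EI_{\mathcal R}C(Z-\mu_{\mathcal R})^{\otimes2}$ is positive definite. Put $D=(\bar\Lambda-\Lambda)(C)+C(\bar\beta-\beta)'Z$. The vector in Stage 2 has bounded summands and mean

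$$EI_{\mathcal R}(Z-\bar\mu)(e^D-1)=G(\bar\beta-\beta)+O_p(r_n^2+n^{-1/5}r_n).$$

Since $\rho_s\ge1/3$, the remainder is $o_p(n^{-1/2})$. Thus $\beta_e:=|\check\beta-\beta|=O_p(n_0^{-1/2})$.

Let $\alpha_1=E[CYI(\check h\le0)]$ and $\alpha_2=E(Y-\check F)$. The sample version of $\alpha_1$ has variance at most $\tau\alpha_1/n_0$. Its square root therefore differs from $\sqrt{\alpha_1}$ by $O_p(n_0^{-1/2})$, and

$$\hat\epsilon=\sqrt{\alpha_1}+|\alpha_2|+\{1+o_p(1)\}\,n^{-1/2}\log n. \tag{4.3}$$

Given $(C,X)$, we have $h=(b/\check b)\check h+h_0$, where $h_0=(a-\bar a)(C)+O\{\beta_e(1+|X|)\}$. Integrate over $\check h\le0$ using (2.2), and for the lower bound keep only $|X|\le1$. This gives

$$K^{-1}\int_0^\tau c^2(a-\bar a-K\beta_e)_+^2\,dc\le\alpha_1\le K\big(\|\Lambda-\bar\Lambda\|_2^2+\beta_e^2\big).$$

The upper bound, (4.2) and (4.3) show that $\hat\epsilon=O_p(r_n)$. The lower bound gives $\|(\Lambda-\bar\Lambda)_+\|_2\le K(\sqrt{\alpha_1}+\beta_e)$. Therefore

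$$E|F_\omega-\check F|=2E(F_\omega-\check F)_+-\alpha_2\le K(\sqrt{\alpha_1}+\beta_e)+|\alpha_2|.$$

Now (4.1) follows from (4.2) and (4.3). ∎

**Theorem 4.2** Assume (2.1) and (D). For every $s\in\{1,2,\dots,\infty\}$, uniformly over $\Theta_s$,

$$\rho_s-o_p(1)\le\frac L{\log n}\le\frac12,\qquad\hat\Omega=LJ(\omega)+O_p(1),$$

and $(n\hat\Omega)^{1/2}(\hat\theta-\theta)$ converges in distribution to a standard normal vector.

**Proof** The bounds on $L$ follow from Lemma 4.1 and the definition of $\hat\epsilon$. Condition on the first three parts and work on the event (4.1). Write $J=J(\omega)$ and

$$\Delta=\theta-\check\theta,\qquad h^\circ=a(C)+b\check U,\qquad D=|h^\circ-\check h|+b|\Delta'X|.$$

Then $h=h^\circ+b\Delta'X$. Where $w\ne0$, we have $D\le|a-\bar a|(C)+K|\check\beta-\beta|(1+|X|)$. By (2.2) and (4.1), for fixed $j\ge1$ and $k\ge0$,

$$E\big[w^j(1+CD/\hat\epsilon)(1+|X|)^k\big]\le K\int_{\hat\epsilon}^1y^{-j}\,dy. \tag{4.4}$$

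*The matrix.* Up to $O_p(n^{-1/5}L)$, both $E[wC\check X^{\otimes2}]$ and $E[wC\check XX']$ equal

$$\frac1{\check b}\int_0^\tau\!\!\int_{\hat\epsilon}^1\frac cy\,(g_{\check\theta}V_{\check\theta})\Big(c,\frac{y-\bar a(c)}{\check b}\Big)\,dy\,dc=\frac{LJ}{b^2}+O(1). \tag{4.5}$$

The equality uses the Lipschitz properties in Section 2.2 and (4.1). By (4.4), the sampling error of $\hat\Omega$ is $O_p\{(n\hat\epsilon)^{-1/2}\}$. Hence $\hat\Omega=LJ+O_p(1)$.

*The mean.* Let $\psi=w\check X(Y-\check F)$. The quantities $w$, $h^\circ$ and $\check F$ depend only on $(C,\check U)$. Conditioning on this pair and using (4.4) gives

$$E\big[w\check X\{F(C,h^\circ)-\check F\}\big]=O_p(n^{-1/5}\hat\epsilon L)=o_p(n^{-1/2}).$$

Next, $F(C,h)-F(C,h^\circ)=bC\chi X'\Delta$, where $\chi$ is the average of $I(y>0)e^{-Cy}$ over $y$ between $h^\circ$ and $h$. All such $y$ lie within $D$ of $\check h$. So, where $w\neq0$,

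$$0\le1-\chi\le\tau\check h+(1+\tau)D/\check h.$$

By (4.4), $E[wC|\check X||X|(1-\chi)]=O_p(1)$. Thus

$$E\psi=\{LJ/b+O_p(1)\}\Delta+o_p(n^{-1/2}).$$

Since $|\Delta|/L=O_p\{n^{-1/2}(\log n)^{-3/4}\}=o_p(\eta)$, we obtain

$$\hat\theta-\theta=\check b\,\hat\Omega^{-1}(\mathbb P_4-E)\psi+o_p(\eta). \tag{4.6}$$

*The fluctuation.* Where $w\ne0$,

$$E\{(Y-\check F)^2\mid C,Z\}=C\check h+O(CD+\check h^2).$$

Hence (4.4) and (4.5) give $\operatorname{Var}\psi=LJ/b^2+O_p(1)$ and $E|\psi|^4=O_p(\hat\epsilon^{-2})=o_p(nL^2)$. The fourth part has size $n(1-o(1))$. Lyapunov's theorem applied to (4.6) completes the proof. ∎

If $\theta_{A^c}=0$, put $\hat\theta_{[A]}=\hat\Omega_{AA}^{-1}(\hat\Omega\hat\theta)_A$. By Theorem 4.2, $(n\hat\Omega_{AA})^{1/2}(\hat\theta_{[A]}-\theta_A)$ is asymptotically standard normal. As the radius of $\mathcal N$ decreases to zero, the estimator $q'\hat\theta_{[A]}$ therefore attains the bound in Theorem 3.1(1). The rule that selects $j$ when $\hat\theta_{[A],j}>t\eta/2$ attains the bound in Theorem 3.1(2). Both bounds are thus exact.

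**Remark** The class enters Lemma 4.1 and Theorem 4.2 only through its entropy. Any subfamily of $\mathcal L_1$ with polynomial covering numbers may replace $\mathcal L_\infty$. Every smooth parametric family of baselines with a compact parameter set therefore admits covariance at most $2J^{-1}$, while $\mathcal L_s$ requires $(2+1/s)J^{-1}$.

To select variables, we use the quadratic form of the adaptive Lasso due to Wang and Leng [14]. With $0/0=0$, let

$$\theta^*=\arg\min_\vartheta\Big\{\frac n2(\vartheta-\hat\theta)'\hat\Omega(\vartheta-\hat\theta)+\nu_n\sum_{j=1}^d|\vartheta_j|/|\hat\theta_j|\Big\}.$$

**Theorem 4.3** Assume (2.1) and (D), and let $\nu_n\to\infty$ with $\nu_n=o(\log n)$. Along any sequence in $\Theta_1$ for which $\theta$ has support $A$, the following hold.

(1) (Sparsity) $P(\theta^*_{A^c}=0)\to1$, and $|\theta^*-\theta|=O_p(\eta\sqrt{\nu_n})=o_p(n^{-1/2})$.

(2) (Selection and asymptotic normality) If $\sqrt{n\log n}\,\min_{j\in A}|\theta_j|/\nu_n\to\infty$, then $\theta^*$ has support $A$ with probability tending to one. Moreover, $(n\hat\Omega_{AA})^{1/2}(\theta^*_A-\theta_A)$ is asymptotically standard normal.

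**Proof** (1) With probability tending to one, the eigenvalues of $n\hat\Omega$ are of exact order $\eta^{-2}$. The objective at $\hat\theta$ is at most $d\nu_n$, so $|\theta^*-\hat\theta|=O_p(\eta\sqrt{\nu_n})$. If $\theta_j^*\ne0$, then

$$\{n\hat\Omega(\hat\theta-\theta^*)\}_j=\nu_n\operatorname{sign}(\theta_j^*)/|\hat\theta_j|. \tag{4.7}$$

The left side is $O_p(\sqrt{\nu_n}/\eta)$. For $j\notin A$ we have $\hat\theta_j=O_p(\eta)$, so (4.7) would force $\nu_n=O_p(\sqrt{\nu_n})$. Its probability therefore tends to zero.

(2) The support is $A$ by part (1) and the condition on $\theta$. Solving (4.7) on $A$ gives

$$\theta_A^*=\hat\theta_{[A]}+O_p\big(\eta^2\nu_n/\min_{j\in A}|\theta_j|\big)=\hat\theta_{[A]}+o_p(\eta).\qquad∎$$

**Remark** Leeb and Pötscher [15] showed that sparse estimators cannot be uniformly root-$n$ consistent in regular models. Part (1) is possible here because alternatives that change $\theta$ by $n^{-1/2}$ are not contiguous.

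## 5 An Application to the Normal Design

Let $Z\sim N(0,\Sigma)$ be independent of $C$, and put $\sigma^2=\beta'\Sigma\beta$. With $\varphi$ the standard normal density, (2.3) becomes

$$J=\frac{b^2}{\sigma}\,E\big[C\varphi\{a(C)/\sigma\}\big]\,\operatorname{Var}(X\mid\beta'Z).$$

This covers the design of [1] with uniform monitoring times. The estimator $\hat\beta_n$ of [1] maximizes $l_1(\gamma)-n\lambda_n\sum_j|\gamma_j|/|\tilde\beta_j|$, where $\tilde\beta$ maximizes

$$l_1(\gamma)=\sum_i\delta_i\Big\{-C_i\gamma'Z_i-\log\sum_{k:\,C_k\ge C_i}e^{-C_i\gamma'Z_k}\Big\}.$$

Truncation only rescales its limit. This is an instance of the proportionality phenomenon studied by Li and Duan [16].

**Theorem 5.1** Assume (2.1) and (D), with $Z\sim N(0,\Sigma)$ independent of $C$. Fix $(\beta_0,\Lambda)\in\Theta_1$, and let the true coefficient be $\beta_0+O(n^{-1/2})$. Suppose that $\sqrt n\lambda_n=O(1)$ and $n\lambda_n\to\infty$. Then $\hat\beta_n=\kappa\beta_0+O_p(n^{-1/2})$ for a constant $\kappa\in(0,1)$. With probability tending to one, $\hat\beta_n$ has the same support as $\beta_0$.

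**Proof** Let $\bar Z_i$ and $\bar V_i$ be the mean and covariance of $Z$ over the $i$-th risk set, with weights $e^{-C_i\gamma'Z}$. The gradient and Hessian of $l_1$ are $\sum\delta_iC_i(\bar Z_i-Z_i)$ and $-\sum\delta_iC_i^2\bar V_i$.

Given the monitoring times, the risk set is a normal sample of size $k_i$. Jensen's inequality bounds the negative moments of its average weight. Hölder's inequality then gives, uniformly for bounded $\gamma$,

$$E|\bar Z_i+C_i\Sigma\gamma|+E|\bar V_i-\Sigma|\le Kk_i^{-1/2}.$$

Also $\sum_ik_i^{-1/2}\le2\sqrt n$. Under $\beta_0$, Gaussian integration by parts gives

$$E[\delta CZ]=-\kappa E[\delta C^2]\,\Sigma\beta_0,\qquad\kappa=\frac{E[\delta C^2I(h>0)]}{E[\delta C^2]}.$$

The expectations $E[\delta CZ]$ and $E[\delta C^2]$ are Lipschitz in the true coefficient. Hence $G_n=n^{-1/2}\nabla l_1(\kappa\beta_0)=O_p(1)$. Taylor's formula with integral remainder gives

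$$l_1(\kappa\beta_0+n^{-1/2}u)-l_1(\kappa\beta_0)=u'G_n-\tfrac12E[\delta C^2]\,u'\Sigma u+o_p(1).$$

By concavity, this holds uniformly for bounded $u$. So $\tilde\beta=\kappa\beta_0+O_p(n^{-1/2})$. The penalty can fall below its value at $\kappa\beta_0$ by at most $O_p(1)|u|$, so $\hat\beta_n$ has the same rate.

A concave function bounded on a ball has bounded gradient on the ball of half the radius. Therefore $\nabla l_1(\hat\beta_n)=O_p(\sqrt n)$. If $\beta_{0j}=0$ and $\hat\beta_{nj}\ne0$, the $j$-th component of this gradient has absolute value $n\lambda_n/|\tilde\beta_j|$. Since $\tilde\beta_j=O_p(n^{-1/2})$ and $n\lambda_n\to\infty$, this event has probability tending to zero. ∎

The estimator of [1] thus keeps its selection consistency, and its root-$n$ rate for $\theta$, at each fixed parameter. If a zero coefficient is replaced by $t/\sqrt n$ with $t\ne0$, however, it drops that covariate with probability tending to one. By Theorem 4.3 with $\nu_n=\log\log n$, the estimator $\theta^*$ selects the correct model with probability tending to one.

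**Remark** The logarithmic gain can also occur without truncation. Let $X_0$ and $C$ be uniform on $(0,1)$, and let $X=\pm1$ with equal probability, all independent. With $w=1/(X_0+n^{-1/2})$, put

$$T_n=\sum_iX_iY_iw_i\Big/\Big(\sum_iY_iw_i^2\Big)^{1/2}.$$

Whenever the coefficient of $X$ is zero, $ET_n^2\le1$. Now take the nonnegative hazard $X_0+t(1+X)$, with $0<t\le n^{-1/2}$. The numerator has mean of exact order $nt\log n$. Its variance and the mean of the squared denominator are $O(n\log n)$. So $T_n\to\infty$ in probability if $t\sqrt{n\log n}\to\infty$.

## 6 Concluding Remarks

For the truncated model (2.1) under (D), we have found the exact limits for estimating the coefficient ratios and for deciding whether a given ratio is zero. The root-$n$ rate can be improved by a factor of order $\sqrt{\log n}$ and no more. The usable information is $\rho_sJ\,n\log n$, where $\rho_s$ is the usual nonparametric rate exponent of the baseline class. For constant baselines, the lower bound was proved under independent monitoring.

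The results concern the direction of $\beta$, and we claim no improvement for its scale. They also depend on the inversion rule. Redrawing covariates with negative hazards would make the covariate law depend on $\beta$, which is a different problem, and we do not claim that the tables of [1] were produced by our rule. Finally, our estimator was built to show that the bounds are attained. We have not studied its computation or its finite-sample behaviour.
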